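# Structured Dynamic Pricing: A Corrected Regret Bound with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the pricing model of Bhuyan et al. (2023), in which probit demand drifts over time and customer segments are linked by a spatial autoregression (SAR). Their main theorem bounds the regret of a projected stochastic gradient descent (PSGD) policy by four explicit terms and a logarithmic remainder. That theorem is false as stated, so it has no proof at full strength. On admissible instances where its bound is $\mathcal O(\sqrt T)$, any policy with bounded prices can be forced to have regret $\Omega(T^\gamma)$, for any $\gamma<3/5$. The missing hypothesis is that the greedy price is not a linear function of the covariates. Under this hypothesis we prove the four-term bound for PSGD, against the oracle used in the original proof and without the logarithmic remainder. The proof is one recursion for the mean squared error and uses no concentration inequality. For i.i.d. covariates the hypothesis holds whenever they have a density, and it is necessary apart from one boundary case.

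## 1 Introduction

An online seller can charge different prices to different groups of customers and revise them as sales come in. The simplest way to do so is greedy: keep a running estimate of demand, and post the price that would be best if the estimate were exact.

Bhuyan et al. (2023), cited below as BJK, analyze such a policy when demand drifts and the groups are linked through a network. Their Theorem 3.1 bounds its regret for arbitrary bounded covariates. We show that the theorem fails in this generality, identify what is missing, and give a short proof of the corrected statement. All our remarks on BJK refer to the arXiv text. We have not compared it with the journal version.

### 1.1 Probit Demand across Segments and Time

In period $t$ the seller sees a covariate $x_{lt}\in\mathbb R^d$ for each segment $l=1,\dots,L$ and offers a price $p_{lt}$ to $n_{lt}$ customers. Customer $k$ buys if

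$$U_{ltk}=\alpha_{lt}+\beta_tp_{lt}+x_{lt}'\mu_t+\sigma Z_{ltk}$$

is positive. The seller then observes the number of sales $y_{lt}$. We write $\mathcal F_t$ for the history through period $t$, and $\Phi,\phi$ for the standard normal distribution function and density.

### 1.2 SAR Preferences and the Regret

The preferences are $\alpha_t=\tau(I-\rho_tW)^{-1}\epsilon_t$, where $W$ is a fixed network matrix and $\sigma,\tau>0$. The variables $\epsilon_{lt}$ and $Z_{ltk}$ are i.i.d. standard normal. Those of period $t$ are independent of $\mathcal F_{t-1}$ and of the current covariates and prices. The counts $n_{lt}$ and the unknown sequence $\theta=(\beta_t,\mu_t,\rho_t)_{t\ge1}$ are deterministic.

Let $r_{lt}(p)$ be the expected revenue per customer at price $p$, given $x_{lt}$ and averaged over $\alpha_{lt}$ and $Z_{ltk}$. The regret is

$$\mathcal B_T=\sum_{t=1}^T\sum_{l=1}^L n_{lt}\,\mathbb E\Big[\max_p r_{lt}(p)-r_{lt}(p_{lt})\Big].\tag{1}$$

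This is the quantity analyzed in the proof of BJK (see their Sections 2.3 and 4.1). Their introduction describes a stronger oracle that also sees $\alpha_t$. Section 3.3 shows that every policy has linear regret against that oracle, even in a stationary market.

### 1.3 Contributions and Related Work

Theorem 3.1 gives the four-term bound of BJK under a non-collinearity condition. It also gives the bound with one extra term under no such condition. The original argument uses a Hessian bound for the likelihood, martingale concentration, a self-bounding inequality, a union bound over segments, and the inverse virtual valuation. Ours needs none of these.

Theorem 3.3 shows that the condition cannot be dropped, even if the policy is changed. The related literature, and what we take from it, is as follows.

**1) Gradient-based pricing.** The closest earlier proof, which BJK follow, is that of Javanmard (2017, Theorem 3.1). The price coefficient is known in that paper, so the difficulty found here does not arise. Our argument also gives the Gaussian case of that bound, up to constants and without its logarithmic term.

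**2) Stochastic approximation.** Telescoping squared distances to a moving target is due to Zinkevich (2003). Using monotonicity of the link function in place of curvature of the likelihood follows Kakade et al. (2011) and Juditsky and Nemirovski (2019). Our upper bound combines these two known devices.

**3) Incomplete learning.** Greedy control can settle on a wrong action (Lai and Robbins, 1982; den Boer and Zwart, 2014). One remedy is to perturb prices, as in Xu and Wang (2024). Another is to let the covariates do the exploring (Qiang and Bayati, 2016; Bastani et al., 2021). Our condition is of the second kind.

**4) Lower bounds under changing demand.** We use the uninformative prices of Broder and Rusmevichientong (2012), as BJK do for their own lower bound. We repeat the construction over blocks, following Keskin and Zeevi (2017). That paper and Jiang and Zhao (2026) obtain the rate $T^{2/3}$ under a budget on squared changes. The total variation budget of BJK is more restrictive, so it needs a separate calculation.

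## 2 The PSGD Algorithm

### 2.1 Assumptions

The standing assumptions are those of BJK. The covariates satisfy $\|x_{lt}\|\le1$ and may depend on the past. The matrix $W$ is symmetric and positive semidefinite, with largest eigenvalue $\omega^*>0$. The class $\Theta$ consists of the sequences $\theta$ with

$$c_\beta\le-\beta_t\le C_\beta,\qquad \|\mu_t\|\le C_\mu,\qquad 0<\rho_t\le(1-\varepsilon)/\omega^*,$$

for which $\sum_t|\beta_{t+1}-\beta_t|$, $\sum_t\|\mu_{t+1}-\mu_t\|$ and $\sum_t|\rho_{t+1}-\rho_t|$ stay within given positive budgets. Here $0<c_\beta<C_\beta$, $C_\mu>0$ and $0<\varepsilon<1$.

### 2.2 Reparameterization

The noise $\alpha_{lt}+\sigma Z_{ltk}$ is centered normal with variance $V_{lt}^2=\sigma^2+\tau^2\|(I-\rho_tW)^{-1}e_l\|^2$. Put $\psi_{lt}=(b_{lt},m_{lt})=(\beta_t,\mu_t)/V_{lt}$. Then

$$\mathbb E[y_{lt}\mid\mathcal F_{t-1},x_{lt},p_{lt}]=n_{lt}\,\Phi(b_{lt}p_{lt}+x_{lt}'m_{lt}).\tag{2}$$

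The upper bound uses nothing about the sales except (2) and $0\le y_{lt}\le n_{lt}$. The dependence between customers who share $\alpha_{lt}$ is therefore harmless.

The eigenvalues of $I-\rho_tW$ lie in $[\varepsilon,1]$. Hence $c_V\le V_{lt}\le C_V$, where $c_V^2=\sigma^2+\tau^2$ and $C_V^2=\sigma^2+\tau^2/\varepsilon^2$. So every $\psi_{lt}$ lies in

$$\Psi=[-C_b,-c_b]\times\{m:\|m\|\le C_m\},\qquad c_b=\frac{c_\beta}{C_V},\quad C_b=\frac{C_\beta}{c_V},\quad C_m=\frac{C_\mu}{c_V}.$$

For the upper bound, any set of this shape with $c_b>0$ that contains the true $\psi_{lt}$ will do. BJK divide both ends of the interval by $c_V$. This can exclude the true $b_{lt}$, although their proof needs it to be included.

### 2.3 Optimal Prices

The ratio

$$H(u)=\frac{\Phi(u)}{\phi(u)}=\int_0^\infty e^{us-s^2/2}\,ds$$

is positive, increasing and real-analytic. Fix $\psi=(b,m)\in\Psi$ and $\|x\|\le1$. The revenue $r_\psi(p)=p\,\Phi(bp+x'm)$ satisfies

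$$r_\psi'(p)=\phi(bp+x'm)\,F_\psi(p),\qquad F_\psi(p)=H(bp+x'm)+bp.\tag{3}$$

We have $F_\psi'\le-c_b$ and $0<F_\psi(0)\le H(C_m)$. So $F_\psi$ has a unique zero $g(\psi,x)$, which maximizes $r_\psi$ and lies in $(0,H(C_m)/c_b]$.

Fix any $M\ge H(C_m)/c_b$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $c_b,C_b,C_m,M$. We write $A\asymp B$ for $cB\le A\le CB$.

**Proposition 2.1.** *For $p\in[0,M]$ and $p^*=g(\psi,x)$,*

$$r_\psi(p^*)-r_\psi(p)\;\asymp\;(p-p^*)^2\;\asymp\;F_\psi(p)^2 .$$

### 2.4 The Pricing Policy

BJK use the loss $-y\log\Phi(u)-(n-y)\log(1-\Phi(u))$, where $u=bp+x'm$. Its derivative in $u$ is $w(u)(n\Phi(u)-y)$, where $w=\phi/\{\Phi(1-\Phi)\}$ is positive and continuous.

**Algorithm 1 (PSGD policy of BJK).** In each segment $l$, start from any $p_{l1}\in[0,M]$ and any $\hat\psi_{l1}=(\hat b_{l1},\hat m_{l1})\in\Psi$. For $t=1,2,\dots$:

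1. With $Q_{lt}=(p_{lt},x_{lt})$ and $\hat u_{lt}=\langle Q_{lt},\hat\psi_{lt}\rangle$, form the gradient $G_{lt}=w(\hat u_{lt})\,(n_{lt}\Phi(\hat u_{lt})-y_{lt})\,Q_{lt}$.
2. Let $\hat\psi_{l,t+1}$ be the Euclidean projection of $\hat\psi_{lt}-\eta_tG_{lt}$ onto $\Psi$.
3. Post $p_{l,t+1}=g(\hat\psi_{l,t+1},x_{l,t+1})$.

The step sizes $\eta_t$ are positive and non-increasing, as the original argument also requires.

## 3 Theoretical Results

Define

$$\mathcal R_1=C_1\sum_{t=1}^T\sum_{l=1}^L\frac{|b_{l,t+1}-b_{lt}|}{\eta_t},\qquad \mathcal R_2=C_2\sum_{t=1}^T\sum_{l=1}^L\frac{\|m_{l,t+1}-m_{lt}\|}{\eta_t},$$

$$\mathcal R_3=C_3\sum_{t=1}^T\sum_{l=1}^L\eta_tn_{lt}^2,\qquad \mathcal R_4=\frac{C_4L}{\eta_{T+1}} .$$

Theorem 3.1 of BJK asserts that, for every $\theta\in\Theta$ and with no further condition on the covariates, Algorithm 1 satisfies

$$\mathcal B_T\le\mathcal R_1+\mathcal R_2+\mathcal R_3+\mathcal R_4+\mathcal O(\log T).\tag{4}$$

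We first give the corrected statement and then show that (4) fails.

### 3.1 Upper Bound on the Regret of PSGD

Let $P_{lt}$ be the conditional law of $x_{lt}$ given $\mathcal F_{t-1}$.

**Condition (N).** There is $\kappa>0$ such that, almost surely,

$$\int\big(g(\psi,x)-x'v\big)^2\,P_{lt}(dx)\ge\kappa\qquad\text{for all } l,\ t,\ \psi\in\Psi,\ v\in\mathbb R^d.$$

**Theorem 3.1.** *Let $\theta\in\Theta$ and run Algorithm 1.*

*(a) For arbitrary covariates,*

$$\mathcal B_T\le\mathcal R_1+\mathcal R_2+\mathcal R_3+\mathcal R_4+C\sum_{t=2}^T\sum_{l=1}^Ln_{lt}\,\mathbb E(\hat b_{lt}-b_{lt})^2 .$$

*(b) Under Condition (N),*

$$\mathcal B_T\le\mathcal R_1+\mathcal R_2+\mathcal R_3+\mathcal R_4 .$$

*The constants depend only on $c_b,C_b,C_m,M$ and, in (b), on $\kappa$.*

If $b_{lt}$ is a known constant, we may take $c_b=C_b$, and the extra term in (a) vanishes. This is the setting of Javanmard (2017).

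For fixed $W$, the parameter $\psi_{lt}$ is a smooth function of $(\beta_t,\mu_t,\rho_t)$ on a compact convex set, so its total variation is bounded over $\Theta$. With bounded $n_{lt}$ and $\eta_t\propto t^{-1/2}$, part (b) therefore gives the $\mathcal O(\sqrt T)$ rate announced by BJK.

We say the covariates are *i.i.d. with law $P$* if $P_{lt}=P$ for all $l,t$. In that case, call $\psi$ *collinear* if there is $v\in\mathbb R^d$ with $g(\psi,x)=x'v$ for $P$-almost every $x$.

**Lemma 3.2.** *Let the covariates be i.i.d. with law $P$. Whether $(b,m)$ is collinear depends only on $m$. Condition (N) holds if and only if no point of $\Psi$ is collinear. In particular, it holds if $P$ has a Lebesgue density.*

### 3.2 Lower Bound on the Regret of Any Policy

**Theorem 3.3.** *Take $L=1$, $n_{1t}=1$ and a constant admissible $\rho_t=\rho$, so that $V_{1t}=V$ is constant. Let the covariates be i.i.d. with law $P$. Suppose that $\psi^0=(\beta^0,\mu^0)/V$ is collinear, where $c_\beta<-\beta^0<C_\beta$ and $\|\mu^0\|<C_\mu$.*

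*For each $\gamma<3/5$ there is $c_\gamma>0$ with the following property. For every policy with prices in $[0,M]$, randomized or not, there is $\theta\in\Theta$ with $\rho_t\equiv\rho$ such that*

$$\mathcal B_T\ge c_\gamma T^\gamma\qquad\text{for all }T\ge1 .$$

**Corollary 3.4.** *The assertion (4) is false, even if its constants may depend on $\theta$.*

Indeed, take $d=1$ and $x_{1t}\equiv1$. Every $\psi$ is then collinear, with $v=g(\psi,1)$. Run Algorithm 1 with $\eta_t=t^{-1/2}$. Its prices lie in $[0,M]$, with our projection set or with that of BJK. Theorem 3.3 gives one $\theta\in\Theta$ with $\mathcal B_T=\Omega(T^{0.55})$. This $\theta$ has finite total variation, so the right side of (4) is $\mathcal O(\sqrt T)$. Since Algorithm 1 treats segments separately, the example extends to any $L$ and $W$ by looking at the first segment.

Constant covariates are not essential. If i.i.d. covariates include an intercept, meaning a nonzero constant coordinate, then $m=0$ is collinear and Theorem 3.3 applies again.

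For i.i.d. covariates the two theorems are complementary:

- If no $m$ with $\|m\|\le C_m$ is collinear, PSGD satisfies the four-term bound.
- If some $m$ with $\|m\|<C_m$ is collinear, no policy with bounded prices satisfies (4) with $\eta_t=t^{-1/2}$ on all instances. To see this, note that $V\to c_V$ as $\rho\to0$. For small $\rho$, Theorem 3.3 then applies with $\mu^0=Vm$.

The only case left undecided is that collinear $m$ occur on the sphere $\|m\|=C_m$ but not inside it.

### 3.3 Linear Regret against an Oracle That Sees the Preferences

Let $\mathcal B_T^+$ be the regret against an oracle that also observes $\alpha_t$ before pricing.

**Lemma 3.5.** *Every policy has $\mathcal B_T^+\ge\mathcal B_T$. If $\theta$ is constant in time, all $n_{lt}\ge1$, and the covariates are i.i.d., then every policy has $\mathcal B_T^+=\Omega(T)$.*

Thus Corollary 3.4 holds for either oracle, and the corrected theorem has to use the regret (1).

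## 4 Outline of the Proofs

### 4.1 Idea of the Proof of Theorem 3.1

Drop the indices and consider the prediction error

$$\Delta=p(\hat b-b)+x'(\hat m-m).$$

Since $\Phi$ is increasing, the first-order effect of a gradient step is to reduce $\mathbb E\|\hat\psi-\psi\|^2$ by at least $c\,\eta\,n\,\mathbb E\Delta^2$. Summing over time bounds $\sum n\,\mathbb E\Delta^2$ by the four terms. Subtracting the first-order conditions for $\hat\psi$ and $\psi$ bounds the loss per customer by $C\{\Delta^2+(\hat b-b)^2\}$. Condition (N) controls the second square by the first.

This also locates the error in BJK. The last display in the proof of their Lemma B.1 equates $\Delta^2$ with $p^2(\hat b-b)^2+\{x'(\hat m-m)\}^2$. The omitted cross term can cancel both squares.

### 4.2 Idea of the Proof of Theorem 3.3

Suppose $g(\psi^0,x)=x'v$, and move $\psi^0$ by $\delta(1,-v)$. Demand at the old optimal price does not change, but the optimal price moves by order $\delta$. Detecting the move costs order $\delta^{-2}$ in regret, and ignoring it for $N$ periods costs order $N\delta^2$. With $\delta$ of order $N^{-1/4}$, a block of $N$ periods costs order $\sqrt N$ either way. Blocks of length $k^s$, $k=1,2,\dots$, use finite total variation when $s>4$.

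## 5 Discussion and Future Work

PSGD controls the error in predicting demand at the prices it posts, whatever the covariates. Good pricing also requires the slope of demand, and a greedy policy can rely on learning the slope only when the price is not collinear with the covariates.

We have not settled the boundary case in Section 3.2. We also do not know whether $3/5$ is the minimax exponent over $\Theta$ for arbitrary covariates.

## A Contents of the Appendix

Appendix B proves the two theorems. Each relies on Proposition 2.1, which is proved in Appendix C together with the two lemmas. No result of BJK is used.

## B Proofs of Theorems 3.1 and 3.3

### B.1 Proof of Theorem 3.1

Fix a segment and drop the index $l$. Put $u_t=\langle Q_t,\psi_t\rangle$ and $\Delta_t=\hat u_t-u_t=\langle Q_t,\hat\psi_t-\psi_t\rangle$. Both $|u_t|$ and $|\hat u_t|$ are at most $C_bM+C_m$. On that range $w\asymp1$, $\phi\asymp1$ and $H$ is Lipschitz. In particular, $\|G_t\|\le Cn_t$.

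*Prediction error.* By (2) and the mean value theorem,

$$\mathbb E\langle G_t,\hat\psi_t-\psi_t\rangle=n_t\,\mathbb E\big[w(\hat u_t)\{\Phi(\hat u_t)-\Phi(u_t)\}\Delta_t\big]\ge c\,n_t\,\mathbb E\Delta_t^2 .$$

Let $D$ be the diameter of $\Psi$, and let $d_t=\mathbb E\|\hat\psi_t-\psi_t\|^2\le D^2$. The squared distance from a point of $\Psi$ is $2D$-Lipschitz on $\Psi$. Also, projection onto $\Psi$ does not increase the distance to $\psi_t$. Hence

$$\begin{aligned}
d_{t+1}&\le\mathbb E\|\hat\psi_t-\eta_tG_t-\psi_t\|^2+2D\|\psi_{t+1}-\psi_t\|\\
&\le d_t-2c\,\eta_tn_t\,\mathbb E\Delta_t^2+C\eta_t^2n_t^2+2D\|\psi_{t+1}-\psi_t\| .
\end{aligned}$$

Divide by $\eta_t$ and sum. Since the steps are non-increasing,

$$\sum_{t=1}^T\frac{d_t-d_{t+1}}{\eta_t}\le\frac{d_1}{\eta_1}+\sum_{t=2}^Td_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\le\frac{D^2}{\eta_{T+1}},$$

and therefore

$$\sum_{t=1}^Tn_t\,\mathbb E\Delta_t^2\le C\Big(\sum_{t=1}^T\frac{|b_{t+1}-b_t|+\|m_{t+1}-m_t\|}{\eta_t}+\sum_{t=1}^T\eta_tn_t^2+\frac1{\eta_{T+1}}\Big).\tag{5}$$

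*Part (a).* The first period costs at most $Mn_1\le\frac M2(\eta_1n_1^2+\eta_{T+1}^{-1})$. For $t\ge2$ the posted price satisfies $F_{\hat\psi_t}(p_t)=0$, so

$$F_{\psi_t}(p_t)=F_{\psi_t}(p_t)-F_{\hat\psi_t}(p_t)=H(u_t)-H(\hat u_t)+(b_t-\hat b_t)\,p_t .$$

By Proposition 2.1, the loss per customer is at most $C\{\Delta_t^2+(\hat b_t-b_t)^2\}$. Multiply by $n_t$, take expectations and sum over $t$. Applying (5) and summing over segments gives (a).

*Part (b).* Let $t\ge2$ and condition on $\mathcal F_{t-1}$, which fixes $\hat\psi_t$. If $\hat b_t\ne b_t$, then

$$\Delta_t=(\hat b_t-b_t)\,\big(g(\hat\psi_t,x_t)-x_t'v\big),\qquad v=-\frac{\hat m_t-m_t}{\hat b_t-b_t}.$$

Condition (N) gives $\mathbb E[\Delta_t^2\mid\mathcal F_{t-1}]\ge\kappa(\hat b_t-b_t)^2$. This inequality is trivial if $\hat b_t=b_t$. So (5), divided by $\kappa$, also bounds the extra term in (a). ∎

### B.2 Proof of Theorem 3.3

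We use three standard facts about Kullback–Leibler divergence (Cover and Thomas, 2006):

- The divergence between two joint laws is the sum of the expected conditional divergences.
- Applying the same map to both laws cannot increase the divergence.
- Pinsker's inequality: $|\mathbb P_0(E)-\mathbb P_1(E)|\le\sqrt{\mathrm{KL}(\mathbb P_0\|\mathbb P_1)/2}$ for every event $E$.

*Two parameters.* Choose $v$ such that $p_t^0:=g(\psi^0,x_t)=x_t'v$ almost surely. For an integer $N\ge1$ and a small $a>0$, put

$$\delta=aN^{-1/4},\qquad\psi^1=\psi^0+\delta(1,-v),\qquad p_t^1=g(\psi^1,x_t).$$

Since $(\beta^0,\mu^0)$ is an interior point, for small $a$ the pair $V\psi^1$ satisfies the bounds of Section 2.1 for every $N$. At any price $p$,

$$\langle(p,x_t),\psi^1-\psi^0\rangle=\delta\,(p-p_t^0).\tag{6}$$

By (3) and (6), $F_{\psi^1}(p_t^0)=F_{\psi^0}(p_t^0)+\delta p_t^0=\delta p_t^0$. Proposition 2.1 at $p=0$ gives $p_t^0\ge cF_{\psi^0}(0)\ge cH(-C_m)$. Applying the proposition to $\psi^1$ at $p=p_t^0$ then gives

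$$|p_t^1-p_t^0|\ge c_1\delta,$$

with $c_1>0$ independent of $a$ and $N$. We also require $c_1a^2\le2$.

*One block.* Consider $N$ consecutive periods, with the parameters of all earlier periods fixed. For $i=0,1$, let $\mathbb P_i$ be the law of the covariates, prices and sales up to the end of the block when $\psi^i$ is used throughout the block. Put

$$S_i=\sum_{t\in\text{block}}(p_t-p_t^i)^2,\qquad A=\tfrac14c_1^2\delta^2N=\tfrac14c_1^2a^2\sqrt N .$$

Then $S_0+S_1\ge\frac12\sum_{t\in\text{block}}(p_t^1-p_t^0)^2\ge2A$. We claim that

$$\max\{\mathbb E_0S_0,\ \mathbb E_1S_1\}\ge A/4 .\tag{7}$$

Suppose $\mathbb E_0S_0<A/4$. Markov's inequality gives $\mathbb P_0(S_0\le A)\ge3/4$.

Covariates and prices have the same conditional laws under $\mathbb P_0$ and $\mathbb P_1$. Under $\mathbb P_i$, a sale in the block occurs when a normal variable with mean $\langle(p_t,x_t),\psi^i\rangle$ and variance one is positive. The divergence between two such normal laws is half the squared difference of their means. So (6) gives

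$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{\delta^2}2\,\mathbb E_0S_0\le\frac{\delta^2A}8=\frac{c_1^2a^4}{32}\le\frac18 .$$

By Pinsker's inequality, $\mathbb P_1(S_0\le A)\ge1/2$. On this event $S_1\ge A$, so $\mathbb E_1S_1\ge A/2$. This proves (7).

By Proposition 2.1, one of the two parameters therefore gives the block an expected regret of at least $ca^2\sqrt N$.

*All blocks.* Choose $s>4$ with $(s+2)/(2s+2)\ge\gamma$. This is possible because the ratio tends to $3/5$ as $s\downarrow4$. Divide time into blocks of lengths $N_k=\lceil k^s\rceil$, $k\ge1$.

In each block in turn, use a parameter that gives expected regret at least $ca^2\sqrt{N_k}$. These choices depend on the policy but not on the realized data, and later choices do not affect earlier blocks. They define one deterministic sequence $\theta$, with $(\beta_t,\mu_t)=V\psi_t$. Its total variation is at most

$$2aV\,\|(1,-v)\|\sum_{k\ge1}k^{-s/4}.$$

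The series converges, so $\theta\in\Theta$ once $a$ is small enough. The choice of $a$ does not depend on the policy.

Let $K$ be the number of blocks completed by time $T$. Then $K\ge1$, since $N_1=1$, and $T\le\sum_{k\le K+1}N_k=\mathcal O(K^{s+1})$. Each period has nonnegative regret, so

$$\mathcal B_T\ge ca^2\sum_{k=1}^Kk^{s/2}\ge\frac{ca^2}{s/2+1}\,K^{s/2+1}\ge c_\gamma T^{(s+2)/(2s+2)}\ge c_\gamma T^\gamma .\qquad∎$$

## C Proofs of the Remaining Results

### C.1 Proof of Proposition 2.1

For $q\in[0,M]$ the argument $u=bq+x'm$ is bounded. Hence $\phi(u)\asymp1$ and $-F_\psi'(q)=|b|(1+H'(u))\asymp1$. Since $F_\psi(p^*)=0$, it follows that $F_\psi(q)/(p^*-q)\asymp1$ for $q\ne p^*$, which is the second comparison. By (3), also $r_\psi'(q)/(p^*-q)\asymp1$. Integrating $r_\psi'$ from $p$ to $p^*$ gives the first comparison. ∎

### C.2 Proof of Lemma 3.2

By (3), $g(\psi,x)=h(x'm)/|b|$, where $h(z)>0$ is the unique solution of $h=H(z-h)$. So collinearity depends only on $m$. Since $1+H'>0$, the implicit function theorem shows that $h$ is real-analytic on $\mathbb R$.

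The linear functions of $x$ form a finite-dimensional, hence closed, subspace of $L^2(P)$. The distance from $g(\psi,\cdot)$ to this subspace is continuous in $\psi$ and vanishes exactly when $\psi$ is collinear. Condition (N) says that its minimum over the compact set $\Psi$ is positive. This proves the equivalence.

Finally, $x\mapsto h(x'm)/|b|-x'v$ is real-analytic on $\mathbb R^d$ and positive at $x=0$. Its zero set therefore has Lebesgue measure zero. So no $\psi$ is collinear when $P$ has a density. ∎

### C.3 Proof of Lemma 3.5

Given $x_{lt}$, let $f(p,\alpha)=p\,\Phi\big((\alpha+\beta_tp+x_{lt}'\mu_t)/\sigma\big)$. The policy earns the same expected revenue under both definitions of regret, so

$$\mathcal B_T^+-\mathcal B_T=\sum_{t=1}^T\sum_{l=1}^Ln_{lt}\,\mathbb E\Gamma_{lt},\qquad\Gamma_{lt}=\mathbb E_\alpha\max_pf(p,\alpha_{lt})-\max_p\mathbb E_\alpha f(p,\alpha_{lt})\ge0 .$$

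If $\Gamma_{lt}=0$, the single price $p=g(\psi_{lt},x_{lt})$ maximizes $f(\cdot,\alpha)$ for almost every $\alpha$. But the first-order condition

$$H\big((\alpha+\beta_tp+x_{lt}'\mu_t)/\sigma\big)+\beta_tp/\sigma=0$$

holds for at most one $\alpha$, because $H$ is strictly increasing. Since $\alpha_{lt}$ is a nondegenerate normal variable, $\Gamma_{lt}>0$. With constant $\theta$ and i.i.d. covariates, $\mathbb E\Gamma_{lt}$ is positive and does not depend on $t$. As $\mathcal B_T\ge0$, this gives $\mathcal B_T^+=\Omega(T)$. ∎
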